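# The Computational Limits of Recovering Euclidean Geometry Under Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kluger and Landa showed that optimal assignment recovers the squared distances among $n$ points of intrinsic dimension $m\ge2$ from noisy observations in $\mathbb R^d$, with mean error about $\tau+n^{-2/m}$. Here $E$ is the sub-Gaussian norm of the noise and $\tau=E^2\sqrt d$. We determine how far this bound can be improved when $d\ge n$ and the noise may be at least as large as the signal. Assuming the planted clique conjecture, the best error attainable in polynomial time is

$$E+n^{-2/m}+\min\Big\{\tau,\ (\kappa^m\tau^2/n)^{\frac{2}{m+4}},\ (\tau^2/n)^{\frac1{m+2}}\Big\},$$

up to an arbitrarily small power of $n$, where $\kappa$ is the bi-Lipschitz distortion of the clean data. With unlimited time, the minimum is replaced by $(\tau^2/n)^{2/(m+4)}$, whatever the distortion. Distortion therefore has a purely computational cost. In particular, we identify exactly when optimal assignment attains the best polynomial-time rate. The lower bound comes from a Gaussian mixture whose centers form many small stars. The matching algorithm solves a sequence of localized fractional assignment problems.

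**Keywords:** Euclidean distance, heterogeneous noise, optimal assignment, distortion, statistical–computational gap

## 1 Introduction

Neighborhood graphs, kernels and embeddings are computed from pairwise distances, so they inherit any errors in those distances. In high dimensions, noise can dominate the observed distances even when the clean data have a simple geometry. We ask how accurately the clean distances can be recovered, and how much of that accuracy is available to efficient algorithms.

### 1.1 The influence of noise and distortion

We observe $y_i=x_i+\eta_i\in\mathbb R^d$ for $i\in[n]$, where the noise vectors are independent and centered. Write $D_{ij}=\|x_i-x_j\|^2$, $\widetilde D_{ij}=\|y_i-y_j\|^2$ and $r_i=\|\eta_i\|^2$. For $i\ne j$,

$$\widetilde D_{ij}=D_{ij}+r_i+r_j+\epsilon_{ij},\qquad \epsilon_{ij}=2\langle x_i-x_j,\eta_i-\eta_j\rangle-2\langle\eta_i,\eta_j\rangle. \tag{1}$$

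If $\|x_i\|\le1$ and the noise has sub-Gaussian norm at most $E\ge d^{-1/2}$, the fluctuation $\epsilon_{ij}$ is at most of order $\tau:=E^2\sqrt d$.

Li, Kluger and Landa [1] observed that optimal assignments are unaffected by the bias $r_i+r_j$. They used this to construct an estimator whose loss

$$\ell(\hat D)=\frac1{n(n-1)}\sum_{i\ne j}|\hat D_{ij}-D_{ij}|$$

is, up to logarithms, at most

$$\tau+n^{-2/m}. \tag{2}$$

This holds when $\tau=O(1/\log d)$ and the clean points are a bi-Lipschitz image of points in $[0,1]^m$, $m\ge2$ [1, Theorems 3.3 and 3.6].

Their proof uses the lower Lipschitz bound only to fix the scale. Once the embedding is 1-Lipschitz, (2) holds for every distortion $\kappa$. Yet $\kappa$ controls local crowding: a ball of radius $O(\delta)$ can contain about $\kappa^m$ clusters at mutual distance $\delta$. To beat $\tau$, an estimator must average over such clusters, and we show that crowding makes this computationally hard.

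### 1.2 Our contributions

We find the optimal rate with and without a restriction to polynomial time. Put $\bar\kappa=\min\{\kappa,n^{1/(2m)}\}$. Apart from an unavoidable additive term $E$, the rates are as follows.

| Range of $\tau$ | Polynomial time | Unlimited time |
|---|---|---|
| $\tau\le n^{-2/m}$ | $n^{-2/m}$ | $n^{-2/m}$ |
| $n^{-2/m}\le\tau\le\bar\kappa^2n^{-2/m}$ | $\tau$ | $(\tau^2/n)^{2/(m+4)}$ |
| $\bar\kappa^2n^{-2/m}\le\tau\le\sqrt n\,\bar\kappa^{-m-2}$ | $(\kappa^m\tau^2/n)^{2/(m+4)}$ | $(\tau^2/n)^{2/(m+4)}$ |
| $\sqrt n\,\bar\kappa^{-m-2}\le\tau<\sqrt n$ | $(\tau^2/n)^{1/(m+2)}$ | $(\tau^2/n)^{2/(m+4)}$ |

The third row is present only when $\kappa<n^{1/(2m)}$.

Our main result is the polynomial-time lower bound (Theorem 3.1), which is conditional on the planted clique conjecture. One construction gives the last three rows, using white Gaussian noise of known variance. The matching algorithm (Theorem 3.2) and the last column (Theorem 3.3) are unconditional.

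In the second row, (2) is statistically suboptimal, but no efficient method improves its exponent. For bounded distortion, the gap disappears. We also show that the noise threshold $E\approx d^{-1/4}$ of [1] is a computational barrier for mixtures with slightly more than $\sqrt n$ components (Theorem 3.5).

### 1.3 Related work

The effect of high-dimensional noise on distances and kernels was studied in [2], and corrections for heterogeneous noise were developed in [1, 3]. These works give upper bounds. We know of no published computational lower bound for the problem in [1].

Huang, Jiradilok and Mossel [4, 5] denoise distances when each pair carries independent noise. In [5], they find the information-theoretic scale for general metric measure spaces and ask whether there is a statistical–computational gap. Our results answer the analogous question for model (1) and the mean loss. Our statistical lower bound is close in spirit to their folding obstruction. For clustering and graphon estimation, gaps have been proved for low-degree polynomials [6, 7].

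Reductions from planted clique to sparse PCA go back to [8]. We use Gaussianization of edges [9, 10], reflections that spread a sparse signal [10], and planting of diagonal entries [11]. Adding one's own planted structures appears in [14], and amplification through subgraphs appears in [15]. The passage from Wigner to covariance models in [12] does not cover all $d\ge n$ (see [13]), so we include a direct argument for that step.

Our convex program is related to the $K$-means relaxation of Peng and Wei [16] and its diagonal correction by Royer [17]. The new ingredient is a penalty that depends on the size of a neighborhood containing each cluster. These neighborhoods are learned iteratively.

## 2 Star forests and localized fractional assignment

This section describes the hard instance and the algorithm. Throughout, $L=\log n$, $d'=d-m$, and $\mathbb R^d=\mathbb R^m\times\mathbb R^{d'}$.

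### 2.1 The hard instance

Let $J,N,b,q$ be positive integers, where $b$ is a power of two dividing $N$ and $n/4\le JN\le n/2$. Let $H$ be a $b\times b$ Hadamard matrix, with entries $\pm1$ and $H^TH=bI$. Put

$$p=\frac1{bq},\qquad \pi=1-(1-p)^b,\qquad \theta_0=\frac1{6L\sqrt{2d'}},\qquad a^2=\frac{E^2\theta_0d'}{b}\asymp\frac{\tau}{bL}. \tag{3}$$

A *star forest* is the following random dataset.

1. There are $n-JN$ *anchors* at the origin. The other indices form $J$ *stars* of size $N$, each divided into *blocks* of size $b$. Star $j$ has a fixed *hub* $c_j\in\mathbb R^m\times\{0\}$.
2. Each star has $q$ independent *arms* $\xi=(0,E\sqrt{\theta/b}\,g)$. For each arm, $\theta\sim\mathrm{Unif}[\theta_0,2\theta_0]$ and $g\sim\mathcal N(0,I_{d'})$ are independent.
3. Each block independently selects at most one arm of its star, each with probability $\pi/2$. If it selects none, it is *idle*, and its points lie at the hub.
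4. A block that selects $\xi$ is *active*. It draws a *pattern* $s\sim\mathrm{Bernoulli}(p)^b$, conditioned on $s\ne0$. Its $i$th point is $c_j+(Hs)_i\,\xi$.
5. Every point receives independent $\mathcal N(0,E^2I_d)$ noise.

A constant fraction of the blocks are active, so an estimator with loss $o(a^2)$ must recognize most of them. When $bq\gg\sqrt N$, a single arm can encode a planted clique of size much smaller than $\sqrt N$. The arms are exchangeable, so the estimator must also recognize the blocks on that arm.

Up to logarithms, the forest embeds in dimension $m$ with distortion $\kappa$ when $q\le\kappa^m$ and $Jq\le a^{-m}$. The three constraints $b\ge1$, $q\le\kappa^m$ and $J\ge1$ produce the three terms in the rate.

### 2.2 The algorithm

We replace the permutation used in [1] by a doubly stochastic matrix that spreads each point over at least $k$ partners. We also charge for the noise that such a matrix can fit. A cluster chosen inside a set $B$ is charged about $\tau\sqrt{|B|}$, so better neighborhoods make finer clusters affordable.

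Let $\mathcal F$ be a family of subsets of $[n]$. A decomposition $Q=\sum_{B\in\mathcal F}Q^B$ is *feasible for $\mathcal F$* if

$$Q^B\succeq0\text{ is supported on }B\times B,\qquad Q\mathbf 1=\mathbf 1,\qquad 0\le Q_{ij}\le1/k.$$

Its penalty is

$$P(Q)=\frac\lambda n\sum_{B\in\mathcal F}\sqrt{|B|}\,\operatorname{Tr}Q^B,\qquad \lambda=\tau L^2.$$

Let $Y$ be the matrix with rows $y_i$, and let $Q_i$ denote the $i$th column of $Q$.

**Algorithm 1: Distance recovery by localized fractional assignment**

1. Maximize $\sum_iu_i$ subject to $u_i+u_j\le\widetilde D_{ij}$ for all $i\ne j$. Set $\Gamma=YY^T-\operatorname{diag}(u)$.
2. Start from $Q=\mathbf 1\mathbf 1^T/n$ and repeat the following $\lceil\log_2n\rceil$ times.
   - (a) Compute $\Delta_{ij}=(Q_i-Q_j)^T\Gamma(Q_i-Q_j)$. Let $\mathcal F$ consist of the nonempty sets $\{j:\Delta_{ij}\le t\}$, for $i\in[n]$ and $t\in\mathbb R$.
   - (b) Replace $Q$ by a maximizer of $n^{-1}\langle\Gamma,Q\rangle-2P(Q)$ among decompositions feasible for $\mathcal F$.
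3. Set $\hat G=Q\Gamma+\Gamma Q-Q\Gamma Q$. Return $\hat D_{ij}=\hat G_{ii}+\hat G_{jj}-2\hat G_{ij}$, clipped to $[0,4]$.

Step 1 is the symmetrized dual of the first assignment problem in [1]. Each family $\mathcal F$ contains $[n]$ and has at most $n^2$ members, so Step 2(b) is a semidefinite program of polynomial size.

## 3 Theoretical guarantees

Fix an integer $m\ge2$ and rational numbers $\gamma\ge1$ and $\beta\in[-\gamma/2,1/2)$. Let

$$d=\lceil n^\gamma\rceil,\qquad \tau=E^2\sqrt d=n^\beta.$$

Then $d^{-1/2}\le E\le\min\{\tau,1\}$. The letters $c,C$ denote positive constants depending only on the fixed parameters, and $n$ is always sufficiently large. Estimators may know $m$, $E$ and $\kappa$. All proofs are in the appendices.

**Assumption 1.** The $\eta_i$ are independent, and $\mathbb E e^{\langle v,\eta_i\rangle}\le e^{E^2\|v\|^2/2}$ for every $v\in\mathbb R^d$.

Up to an absolute constant, this says that the noise is centered with sub-Gaussian norm at most $E$. Its distribution may vary with $i$ and depend on the clean data.

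**Assumption 2.** We have $x_i=\varphi(z_i)$ for some $z_i\in[0,1]^m$, where $\varphi$ maps $[0,1]^m$ into the unit ball and

$$\kappa^{-1}\|z-z'\|\le\|\varphi(z)-\varphi(z')\|\le\|z-z'\|.$$

The *risk* of an estimator is the supremum of $\mathbb E\,\ell(\hat D)$ under these assumptions. Define

$$\rho_{\rm s}=(\tau^2/n)^{\frac2{m+4}},\qquad \rho_{\rm c}=\min\Big\{\tau,\ (\kappa^m\tau^2/n)^{\frac2{m+4}},\ (\tau^2/n)^{\frac1{m+2}}\Big\},$$

$$R_{\rm s}=E+n^{-2/m}+\rho_{\rm s},\qquad R_{\rm c}=E+n^{-2/m}+\rho_{\rm c}.$$

The quantity $\rho_{\rm s}$ is a weighted geometric mean of $\tau$ and $n^{-2/m}$. Hence $n^{-2/m}\le\rho_{\rm s}\le\rho_{\rm c}\le\tau$ whenever $\tau\ge n^{-2/m}$.

**Planted clique conjecture.** Fix $\varepsilon>0$ and clique sizes $k_M\le M^{1/2-\varepsilon}$. Consider testing $G(M,1/2)$ against the same graph with a uniformly placed $k_M$-clique. For every randomized polynomial-time test, the sum of the two error probabilities has positive limit inferior as $M\to\infty$.

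We allow real arithmetic and Gaussian sampling. We treat the convex programs as solved exactly, since the estimates below tolerate sufficiently small inverse-polynomial errors.

**Theorem 3.1 (Computational lower bound).** *Assume the planted clique conjecture. Let $\kappa=n^\nu$ for a fixed rational $\nu>0$, and let $\varepsilon>0$. No randomized polynomial-time estimator has risk at most $n^{-\varepsilon}R_{\rm c}$ for all large $n$.*

**Theorem 3.2 (Matching algorithm).** *For every $\kappa\ge1$, a polynomial-time estimator has risk at most $L^CR_{\rm c}$.*

**Theorem 3.3 (Unlimited time).** *For every $\kappa\ge C$, the minimax risk lies between $cR_{\rm s}$ and $L^CR_{\rm s}$.*

The constants in the last two theorems do not depend on $\kappa$. Comparing exponents gives the following.

**Corollary 3.4.** *In the setting of Theorem 3.1, let $\beta>-\gamma/2$. The bound (2) can be improved by a power of $n$ if and only if $\tau>n^{-2/m}$. It can be so improved in polynomial time if and only if*

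$$\tau>\min\{\kappa^2n^{-2/m},\ n^{-1/m}\}.$$

For example, take $m=4$, $d=n^2$ and $\tau=n^{-1/4}$. The bound of [1] is $n^{-1/4}$, and the minimax rate is $n^{-3/8}$. The polynomial-time rate is $\min\{\kappa n^{-3/8},n^{-1/4}\}$, which moves from the minimax rate to the assignment bound as $\kappa$ grows to $n^{1/8}$.

The main theorem of [1] also covers mixtures, for which it gives consistency whenever $\beta<0$. This threshold cannot be raised efficiently, even for large components.

**Theorem 3.5 (Mixtures).** *Fix $\varepsilon\in(0,1/4)$. Replace Assumption 2 by the condition that the clean points lie in the unit ball and each occurs at least $n^{1/2-2\varepsilon}$ times. If $0<\beta<1/4-\varepsilon$, some estimator has risk tending to zero. Under the planted clique conjecture, no polynomial-time estimator does.*

## 4 Discussion

The upper Lipschitz bound determines how much information the data carry. The lower Lipschitz bound determines how much of it can be used efficiently. Our results concern worst-case point sets with $m\ge2$ and $d\ge n$. They do not settle the rates for $m=1$, for $d\ll n$, or for smoother embeddings. Algorithm 1 is also much more expensive than optimal assignment and needs tuning parameters. A fast adaptive method with the same rate would be useful.

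## Appendix A. Supporting Lemmas for the Lower Bounds

**Lemma A.1.** *For every $J\ge1$, there are explicit hubs $c_1,\dots,c_J\in\mathbb R^m\times\{0\}$ with the following property. Let each $S_j\subset\{0\}\times\mathbb R^{d'}$ have at most $K$ points, with norms at most $\bar a$ and mutual distances at least $\underline a$, where $\underline a\le\bar a$. Suppose that*

$$\bar a\,(JK)^{1/m}\le\frac1{72m},\qquad \frac{\bar a}{\underline a}\,K^{1/m}\le\frac{\kappa}{72m}. \tag{4}$$

*Then every dataset with at least $n/2$ points at the origin and the rest in $\bigcup_j(c_j+S_j)$ satisfies Assumption 2.*

*Proof.* Put $c_*=1/(12\sqrt m)$ and $h=1/\lceil(J+1)^{1/m}\rceil\ge J^{-1/m}/3$. Choose distinct points $o_0=0,o_1,\dots,o_J$ in $h\mathbb Z^m\cap[0,1)^m$, and set $c_j=(c_*o_j,0)$.

Label the origin by $o_0$. Label the points of $c_j+S_j$ that occur in the dataset by distinct points of

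$$o_j+(\bar a/c_*)\{0,\dots,\lceil K^{1/m}\rceil-1\}^m.$$

By (4), this grid has diameter at most $h/2$, and $\bar a\le c_*h/2$. In particular, all labels lie in the unit cube. Let $f$ map labels to points.

Within one star, label distances lie in $[\bar a/c_*,\sqrt mK^{1/m}\bar a/c_*]$, and point distances lie in $[\underline a,2\bar a]$. For labels attached to $o_j\ne o_{j'}$, put $t=\|o_j-o_{j'}\|\ge h$. Their distance lies in $[t/2,2t]$, and the corresponding point distance lies in $[c_*t,2c_*t]$. Thus $f$ is $4c_*$-Lipschitz and $f^{-1}$ is $\Lambda$-Lipschitz, where

$$\frac2{c_*}\le\Lambda:=\frac{2\sqrt mK^{1/m}\bar a}{c_*\underline a}\le\frac\kappa3.$$

We now use the outer extension construction of [18]. The span $U$ of the data has dimension at most $n/2\le d-m$, so there is a linear isometry $\iota:\mathbb R^m\to U^\perp$. Kirszbraun's theorem extends $f$ and $f^{-1}$ to maps $F:\mathbb R^m\to U$ and $F^-:U\to\mathbb R^m$ with the same Lipschitz constants. Define

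$$\varphi(z)=F(z)+\Lambda^{-1}\iota\big(F^-(F(z))-z\big).$$

This map extends $f$ and has Lipschitz constant at most $8c_*+\Lambda^{-1}\le m^{-1/2}$. Since $\varphi(0)=0$, it maps the cube into the unit ball. Its two summands are orthogonal, and $z=F^-(F(z))-(F^-(F(z))-z)$. Therefore $\|z-z'\|\le2\Lambda\|\varphi(z)-\varphi(z')\|$. ∎

**Lemma A.2.** *Suppose that $n^\varepsilon\le q\le N$ for a fixed $\varepsilon>0$. With probability $1-o(1)$, a star forest has these properties:*

- *Every arm satisfies $a^2/2\le\|\xi\|^2\le3a^2$.*
- *In each star, the offsets from the hub take at most $3qL$ values, with norms at most $2La$ and mutual distances at least $a/2$.*

*Proof.* There are at most $n$ arms. By Gaussian concentration, outside an event of probability $Cn^2e^{-cd'}$, they satisfy the norm bounds and all their pairwise cosines lie in $[-1/2,1/2]$.

A given block has a pattern of weight greater than $L$ with probability at most $q(bp)^L=q^{1-L}$. So, with high probability, every offset has the form $t\xi$ with $t\in\mathbb Z$ and $|t|\le L$. Distinct offsets on one arm are at least $\|\xi\|$ apart. On different arms,

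$$\|t\xi-t'\xi'\|^2\ge\tfrac12\big(\|t\xi\|^2+\|t'\xi'\|^2\big)\ge a^2/4$$

unless $t=t'=0$. ∎

We will read the offsets from an estimator as follows. For $i$ in star $j$, let $f_i=\|x_i-c_j\|^2$. Let $\hat f_i$ be the mean of $\hat D_{il}$ over anchors $l$, minus $\|c_j\|^2$. Since $D_{il}=\|c_j\|^2+f_i$ and $n/4\le JN\le n/2$,

$$\frac1{JN}\sum_{i\text{ not an anchor}}|\hat f_i-f_i|\le8\,\ell(\hat D). \tag{5}$$

## Appendix B. The Reduction from Planted Clique

**Proposition B.1.** *Consider star forests with efficiently computable parameters and hubs, and any noise level $E>0$. Suppose that, for a fixed $\varepsilon>0$,*

$$q\ge n^\varepsilon,\qquad n^\varepsilon\sqrt N\le bq\le n^{-\varepsilon}N. \tag{6}$$

*Under the planted clique conjecture, no polynomial-time estimator satisfies $\ell(\hat D)/a^2\to0$ in probability.*

*Proof.* Suppose that such an estimator exists.

**Step 1: classify the blocks.** The mean of $f_i$ over an idle block is zero. Over an active block it is $\|s\|^2\|\xi\|^2$, which is at least $a^2/2$ on the event of Lemma A.2.

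Declare a block active if its mean of $\hat f_i$ exceeds $a^2/4$. On that event, (5) shows that at most a fraction $32\ell(\hat D)/a^2$ of the blocks are misclassified. Hence a uniformly chosen block is misclassified with probability $\varepsilon_n=o(1)$.

**Step 2: turn a graph into an arm.** Let $\mathcal L_N$ be the following model of a graph with loops. Draw $s\sim\mathrm{Bernoulli}(p)^N$. The symmetric matrix $A$ equals one wherever $s_is_j=1$. Its other entries on and above the diagonal are independent fair bits.

Let $\phi_t$ be the density of $\mathcal N(t,1)$. On and above the diagonal, replace each one by a sample from $\phi_{1/L}$. Replace each zero by a sample from the density proportional to $(2\phi_0-\phi_{1/L})_+$, obtained by rejection from $\phi_0$. Because

$$\int(\phi_{1/L}-2\phi_0)_+\le e^{-cL^2},$$

a fair bit becomes a standard Gaussian up to total variation $e^{-cL^2}$.

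Extend the result symmetrically. Add an independent standard Gaussian antisymmetric matrix and an independent standard Gaussian diagonal, and divide by $\sqrt2$. Conditionally on $s$, and up to total variation $o(1)$, we obtain

$$W=\mu ss^T+Z,\qquad \mu=1/(\sqrt2L),$$

where all $N^2$ entries of $Z$ are independent standard Gaussians.

Next draw independent standard Gaussian matrices $F,F'\in\mathbb R^{N\times d'}$, and draw $\alpha$ uniformly from $[1/(6\sqrt{d'}),1/(3\sqrt{d'})]$. Since $N\le d'$, we have $\|F\|_{\rm op}\le3\sqrt{d'}$ except with probability $e^{-d'/2}$. On this event, set

$$U=2^{-1/2}\Big(F+\alpha WF+F'(I-\alpha^2F^TF)^{1/2}\Big).$$

Given $F,s,\alpha$, the matrix $\alpha ZF+F'(I-\alpha^2F^TF)^{1/2}$ has independent $\mathcal N(0,I_{d'})$ rows. So, given $s,\alpha$ and up to total variation $o(1)$, the columns of $U$ are independent centered Gaussians with covariance

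$$\tfrac12\big((I+\alpha\mu ss^T)^2+I\big)=I+\theta ss^T,\qquad \theta=\alpha\mu+\tfrac12(\alpha\mu)^2\|s\|^2.$$

The variable $\alpha\mu$ is uniform on $[\theta_0,2\theta_0]$. Since $Np\ge n^\varepsilon$, we have $\|s\|^2\le2Np$ with high probability, even after conditioning on one coordinate of $s$. In that case, (6) gives $\theta_0\|s\|^2=O(n^{-\varepsilon})$. The map $\alpha\mu\mapsto\theta$ then has derivative $1+o(1)$ and moves points by $o(\theta_0)$. At a further cost of $o(1)$ in total variation, we may thus take $\theta$ to be uniform on $[\theta_0,2\theta_0]$ and independent of $s$.

Finally, multiply each block of $b$ rows of $U$ by $EH/\sqrt b$. A block on which $s$ restricts to $s'$ now has rows $(Hs')_i\,\xi$ plus independent $\mathcal N(0,E^2I_{d'})$ noise. The vector $\xi$ is common to all blocks and has the law of an arm.

**Step 3: test one vertex.** Given $A\sim\mathcal L_N$ and a designated vertex, move that vertex to a uniformly random position $i$ and apply Step 2. Choose a star uniformly. Append to each row $m$ coordinates containing that star's hub plus fresh noise. Regard $\xi$ as the star's first arm.

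Keep each block with probability $1/2$. Replace every other block by a fresh noisy block, which selects each of $q-1$ newly generated arms with probability $\pi$ and is otherwise idle. This is possible because $\pi\le1/q$. Generate the other stars and the anchors directly. Each arm is now selected with probability $\pi/2$, so the result is a star forest.

Our test runs this experiment conditioned on keeping the block that contains $i$. It reports $s_i=1$ if Step 1 declares that block active. We bound its errors, omitting the $o(1)$ cost of Step 2.

- Suppose $s_i=0$. The event that $s_i=0$ and the block is kept has probability at least $1/4$. Given this event, the block is idle except with probability at most $bp=1/q$. The error probability is therefore at most $4\varepsilon_n+1/q$.

- Suppose $s_i=1$. Except with probability at most $1/q$, the block's pattern has weight one. The position of its nonzero entry is uniform. In this case, the data and the chosen block have the law of a star forest and a uniform block, conditioned on that block selecting the first arm with a weight-one pattern. The arms are exchangeable, so this law is unchanged if we condition only on the pattern having weight one. That event has probability $\frac q2\,bp(1-p)^{b-1}\ge1/4$. The error probability is again at most $4\varepsilon_n+1/q$.

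Both errors tend to zero. This remains true after conditioning on $A_{ii}=1$, which at most doubles them.

**Step 4: recover every vertex.** Let $T=\lceil L^2\rceil$ and $M_0=1+T(N-1)$, and suppose $A\sim\mathcal L_{M_0}$. If $A_{vv}=0$, then $s_v=0$.

Otherwise, split the other vertices into $T$ groups of size $N-1$. Apply Step 3 to $v$ together with each group, using fresh randomness. Conditionally on $s_v$ and $A_{vv}=1$, these tests are independent. Their majority is wrong with probability at most $e^{-cL^2}$. A union bound recovers all of $s$ with probability $1-o(1)$.

**Step 5: start from planted clique.** Let $M$ be the least multiple of $bq+1$ that is at least $TM_0$. Consider a graph on $M$ vertices with a planted clique of size $2M/(bq+1)$. Since $M\le2T^2N$, condition (6) makes this size at most $M^{1/2-\varepsilon/2}$. Also, $n$ and $d$ are polynomial in $M$.

Retain $M_0$ vertices. Sampling $M_0$ times with or without replacement from a two-color urn of size $M$ gives laws within total variation $4M_0/M$ [19]. We may therefore treat the clique memberships as independent, with probability $2/(bq+1)=2p/(1+p)$.

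Erase each vertex independently with probability $(1-p)/2$: resample its edges, set its loop to zero, and no longer count it in the clique. Set all other loops to one. A vertex now belongs to the clique with probability $p$. Given that it does not, its loop is a fair bit. The resulting model is $\mathcal L_{M_0}$.

With high probability, Step 4 now finds a clique of the original graph with at least $n^\varepsilon/2$ vertices. With high probability, $G(M,1/2)$ contains no such clique. Checking the output therefore gives a test with vanishing errors, contrary to the conjecture. ∎

## Appendix C. Supporting Lemmas for the Upper Bounds

In this appendix, the clean points lie in the unit ball and Assumption 1 holds. Define

$$G_{ij}=\langle x_i,x_j\rangle,\qquad \Psi_{ij}=\langle x_i,\eta_j\rangle+\langle x_j,\eta_i\rangle,\qquad \Xi_{ij}=\langle\eta_i,\eta_j\rangle\mathbf 1_{i\ne j}.$$

With $w=u-r$, we have

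$$\Gamma=G+\Psi+\Xi-\operatorname{diag}(w). \tag{7}$$

Write $\Xi_B$ for the principal submatrix on $B$. Put $\|v\|_\circ=(n^{-1}\sum_i|v_i|^{m/2})^{2/m}$. Since $m\ge2$, this is a norm, and it dominates $n^{-1}\sum_i|v_i|$.

**Lemma C.1.** *With probability at least $1-n^{-2}$,*

$$|\langle x_i,\eta_j\rangle|\le EL\quad\text{for all }i,j,\qquad \|\Xi_B\|_{\rm op}\le\lambda\sqrt{|B|}\quad\text{for all }B\subset[n].$$

*Proof.* The first claim follows from the sub-Gaussian tail bound.

For the second, let $\zeta,\zeta'$ be independent vectors satisfying the bound in Assumption 1, and let $g$ be an independent standard Gaussian vector. If $t^2E^4\le1/2$, then

$$\mathbb Ee^{t\langle\zeta,\zeta'\rangle}\le\mathbb Ee^{t^2E^2\|\zeta\|^2/2}=\mathbb Ee^{tE\langle g,\zeta\rangle}\le(1-t^2E^4)^{-d/2}\le e^{t^2\tau^2}.$$

For a unit vector $v$ and a uniformly random set $I\subset[n]$,

$$v^T\Xi v=4\,\mathbb E_I\Big\langle\sum_{i\in I}v_i\eta_i,\sum_{j\notin I}v_j\eta_j\Big\rangle.$$

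Jensen's inequality gives $\mathbb Ee^{tv^T\Xi v/4}\le e^{t^2\tau^2}$. For $l=|B|\le d$, take $t=\pm\sqrt l/(2\tau)$ to obtain

$$\Pr\{|v^T\Xi v|>\lambda\sqrt l/2\}\le2e^{l/4-lL^2/16}.$$

A $1/4$-net of the unit sphere in $\mathbb R^B$ can be chosen with at most $9^l$ points, and it controls the operator norm within a factor of two. Sum over the net, the at most $n^l$ sets $B$, and $l$. ∎

The remaining lemmas hold on this event.

**Lemma C.2.** *We have $|w_i|\le4+10\lambda$ for every $i$. Under Assumption 2, $\|w\|_\circ\le C(\lambda+(L/n)^{2/m})$.*

*Proof.* By Lemma C.1 and $E\le\tau$, we have $|\epsilon_{ij}|\le4\lambda$. Let $\sigma$ be a minimum-cost permutation for $\widetilde D$ without fixed points. Assignment duality and the symmetry of $\widetilde D$ give $2\sum_iu_i=\sum_i\widetilde D_{i\sigma(i)}$. Every constraint along $\sigma$ is therefore tight. By (1),

$$w_i+w_j\le D_{ij}+4\lambda\quad(i\ne j),\qquad w_i+w_{\sigma(i)}\ge-4\lambda. \tag{8}$$

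Given $i$, choose $j$ with $i\notin\{j,\sigma(j)\}$. Applying (8) to these three indices gives $2w_i\le8+12\lambda$. The second inequality in (8) then gives the lower bound on $w_i$.

Under Assumption 2, any $l\ge2$ indices include two whose latent points are within $Cl^{-1/m}$. Hence the $l$th largest entry of $w$ is at most $6\lambda+Cl^{-2/m}$, and this also holds for $l=1$. The negative parts satisfy $(w_i)_-\le(w_{\sigma(i)})_++4\lambda$. Summing the $(m/2)$th powers proves the claim. ∎

A feasible $Q$ is doubly stochastic and satisfies $0\preceq Q\preceq I$. Set

$$V(Q)=\frac1n\langle G,I-Q\rangle=\frac1{2n}\sum_{i,j}Q_{ij}D_{ij},\qquad \omega=EL+\frac{\lambda+\|w\|_\circ}{\sqrt k}.$$

Since $(I-Q)^2\preceq I-Q$,

$$\operatorname{Tr}\big((I-Q)G(I-Q)\big)\le nV(Q). \tag{9}$$

Each $Q_i$ is a convex combination of vectors $\mathbf 1_S/k$ with $|S|=k$. Applying Lemma C.1 to unions of two such sets gives

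$$|Q_i^T\Xi Q_j|\le\lambda\sqrt{2/k}. \tag{10}$$

**Lemma C.3.** *Let $Q$ solve Step 2(b) for any family $\mathcal F$, possibly depending on the data. For every $Q^*$ feasible for $\mathcal F$,*

$$V(Q)+P(Q)\le V(Q^*)+3P(Q^*)+4\omega. \tag{11}$$

*The output of Step 3 satisfies $\ell(\hat D)\le C(V(Q)+P(Q)+\omega)$.*

*Proof.* For every feasible decomposition, $|\langle\Xi,Q^B\rangle|\le\lambda\sqrt{|B|}\operatorname{Tr}Q^B$. By (7), it follows that $n^{-1}|\langle\Gamma-G,Q\rangle|\le P(Q)+2\omega$. Comparing the objective values at $Q$ and $Q^*$ proves (11).

Define $\mathcal T(M)=QM+MQ-QMQ$ and

$$\|M\|_\diamond=\frac1n\sum_i|M_{ii}|+\frac1{n^2}\sum_{i,j}|M_{ij}|\le\frac2n\|M\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. Then $\ell(\hat D)\le4\|\mathcal T(\Gamma)-G\|_\diamond$. We treat the four terms of (7) in turn.

- The matrix $G-\mathcal T(G)=(I-Q)G(I-Q)$ is positive semidefinite. By (9), its nuclear norm is at most $nV(Q)$.
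- The entries of $\mathcal T(\Psi)$ are at most $6EL$ in absolute value.
- Since $\|Q\|_F^2\le n/k$, the mean absolute entry of $\mathcal T(\Xi)$ is at most $3\|\Xi\|_{\rm op}\|Q\|_F/n\le3\lambda/\sqrt k$. For its diagonal, use (10) together with
$$\sum_i|(Q\Xi)_{ii}|\le\sum_B\|Q^B\Xi_B\|_*\le nP(Q).$$
- Finally, $\|\mathcal T(\operatorname{diag}w)\|_*\le3\sum_i|w_i|\,\|Q_i\|\le3n\|w\|_\circ/\sqrt k$.

Adding these bounds completes the proof. ∎

For the next two lemmas, impose Assumption 2, let $n^{-1/m}\le\delta\le1$, and put $k=\lceil n\delta^m\rceil$. A *scale* is a number $s=2^{-j}\in[\delta,1]$.

**Lemma C.4.** *Given $h_1,\dots,h_n\ge0$, there is a partition of $[n]$ into parts of size at least $k$, each assigned a scale, with these properties:*

1. *The latent points of a part of scale $s$ lie in one dyadic cube of side $s$. Different parts of that scale use different cubes.*
2. *If a part has scale $s<1$, all its members satisfy $h_i\le s$.*
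3. *The matrix $Q^*=\sum_{\mathcal P}\mathbf 1_{\mathcal P}\mathbf 1_{\mathcal P}^T/|\mathcal P|$, summed over parts, satisfies*
$$V(Q^*)\le\frac{2m}n\sum_ih_i^2+CL\delta^2.$$

*Proof.* Reserve $k$ indices. Process the scales $s<1$ in increasing order. In each cube of side $s$, collect the unassigned, unreserved indices with $h_i\le s$. Make them a part if there are at least $k$ of them. At the end, put all remaining indices, including the reserved ones, in a part of scale one. The first two properties are immediate.

Let $s(i)$ be the scale assigned to $i$. If it is not the smallest scale, then $i$ was reserved, or $h_i>s(i)/2$, or $i$ was among fewer than $k$ indices left in a cube of side $s(i)/2$. Therefore

$$\sum_is(i)^2\le4n\delta^2+k+4\sum_ih_i^2+\sum_sk(2/s)^ms^2\le4\sum_ih_i^2+CLn\delta^2.$$

Here we used $k\le2n\delta^m$ and $m\ge2$. Finally, $V(Q^*)\le\frac m{2n}\sum_is(i)^2$. ∎

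The next lemma is the only part of the analysis that uses the lower Lipschitz bound.

**Lemma C.5.** *Let $q=\min\{\kappa,1/\delta\}^m$. Suppose that $q\tau^2\le n\delta^{m+4}$ and $\omega\le L^C\delta^2$. If one round of Step 2 takes $Q$ to $Q^+$, then*

$$V(Q^+)+P(Q^+)\le\tfrac12V(Q)+L^{C'}\delta^2$$

*for a constant $C'$.*

*Proof.* Put $\tilde x_i=\sum_jQ_{ij}x_j$ and $e_i=\|x_i-\tilde x_i\|$. By (9), $\sum_ie_i^2\le nV(Q)$.

We have $(Q_{il}-Q_{jl})^2\le(Q_{il}+Q_{jl})/k$. Together with (7) and (10), this gives

$$\big|\Delta_{ij}-\|\tilde x_i-\tilde x_j\|^2\big|\le g_i+g_j,\qquad g_i:=4EL+2\lambda\sqrt{2/k}+\frac1k\sum_lQ_{il}|w_l|. \tag{12}$$

Since $Q$ is doubly stochastic, Jensen's inequality gives $\|g\|_\circ\le C\omega$.

Apply Lemma C.4 with $h_i=(e_i+\sqrt{g_i})/\sqrt{8m}$. Then

$$V(Q^*)\le\tfrac12V(Q)+C\omega+CL\delta^2.$$

It remains to decompose $Q^*$ over $\mathcal F$ with a small penalty.

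For a part $\mathcal P$ of scale $s<1$, choose a representative $i\in\mathcal P$. Every $j\in\mathcal P$ satisfies $e_j+\sqrt{g_j}\le\sqrt{8m}\,s$. By (12), for a constant $C_1$,

$$\mathcal P\subset B(\mathcal P):=\{j:\Delta_{ij}\le C_1s^2\}\in\mathcal F.$$

Conversely, if $j\in B(\mathcal P)$, then (12) gives $\|x_i-\tilde x_j\|\le C(s+\sqrt{g_j})$.

Fix $j$ and $s$, and consider the parts of scale $s$ for which $j\in B(\mathcal P)$. By the lower Lipschitz bound, the latent points of their representatives form a set of diameter at most $C\kappa(s+\sqrt{g_j})$. These points lie in distinct cubes of side $s$. Their number is thus at most

$$C\min\{\kappa^m(1+\sqrt{g_j}/s)^m,\ s^{-m}\}\le Cq(1+\sqrt{g_j}/\delta)^m.$$

Sum over $j$ and use $\|g\|_\circ\le C\omega$. At each scale, this yields $\sum_{\mathcal P}|B(\mathcal P)|\le L^Cqn$. The same bound holds at scale one, where we take $B(\mathcal P)=[n]$.

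Assign the summand $\mathbf 1_{\mathcal P}\mathbf 1_{\mathcal P}^T/|\mathcal P|$, which has trace one, to $B(\mathcal P)$. This decomposition is feasible. There are $O(L)$ scales and at most $\delta^{-m}$ parts at each, so the Cauchy–Schwarz inequality gives

$$P(Q^*)\le L^C\,\frac\tau n\sqrt{\delta^{-m}qn}\le L^C\delta^2.$$

The result follows from (11). ∎

## Appendix D. Proofs of Theorems 3.2 and 3.3

### D.1 Upper bounds

We clip every estimate to $[0,4]$. The exceptional event in Lemma C.1 then contributes at most $4n^{-2}$ to the risk.

By Lemma C.2, the estimator $\widetilde D_{ij}-u_i-u_j$ has loss at most $L^C(\tau+n^{-2/m})$. This proves both upper bounds when $\tau\le n^{-2/m}$. It also proves Theorem 3.2 when $\rho_{\rm c}=\tau$. We may therefore assume $\tau>n^{-2/m}$, so that $\|w\|_\circ\le L^C\tau$.

**Theorem 3.2.** Suppose $\rho_{\rm c}<\tau$. Put $\delta^2=\max\{E,\rho_{\rm c}\}$ and $k=\lceil n\delta^m\rceil$. The minimum defining $\rho_{\rm c}$ is attained by its second or third term, and either one gives

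$$\min\{\kappa,1/\delta\}^m\tau^2\le n\delta^{m+4}.$$

In particular, $\tau/\sqrt k\le\delta^2$ and $\omega\le L^C\delta^2$. Initially $V(Q)\le1$. After $\lceil\log_2n\rceil$ applications of Lemma C.5, we have $V(Q)+P(Q)\le n^{-1}+L^C\delta^2$. Lemma C.3 gives the claimed bound.

**Theorem 3.3.** Put $\delta^2=\max\{E,\rho_{\rm s}\}$ and $k=\lceil n\delta^m\rceil$. Again $\tau/\sqrt k\le\delta^2$. Run Step 2(b) once, with $\mathcal F$ containing all subsets of $[n]$. Apply Lemma C.4 with $h_i=0$, and assign each part to itself. Then

$$V(Q^*)\le CL\delta^2,\qquad P(Q^*)=\frac\lambda n\sum_{\mathcal P}\sqrt{|\mathcal P|}\le\frac\lambda{\sqrt k}.$$

Lemma C.3 gives the upper bound. ∎

### D.2 The statistical lower bound

We treat the three terms of $R_{\rm s}$ separately, with $c_*=1/(12\sqrt m)$.

**The term $E$.** Put half the points at the origin. Put the others on the first coordinate axis at $c_*(1+Es_i)$, where the $s_i$ are independent fair bits. Use $\mathcal N(0,E^2I)$ noise. Changing $s_i$ changes the law of the data by at most $1/2$ in total variation. It changes the squared distance from $x_i$ to the origin by at least $2c_*^2E$. The two-point testing bound, averaged over these pairs, gives risk at least $cE$.

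**The term $n^{-2/m}$.** Take distinct points $z_i$ in a grid in $[0,1]^m$ of spacing $h=1/\lceil n^{1/m}\rceil$. Let the $\zeta_i$ be independent and uniform on $\{\pm d^{-1/2}\}^{d'}$. The observations $y_i=c_*(z_i,h\zeta_i)$ have two admissible explanations.

In the first, $x_i=c_*(z_i,0)$, and the remainder is noise with parameter at most $d^{-1/2}\le E$. In the second, $x_i=y_i$ and there is no noise. Assumption 2 then holds with $\varphi(z)=c_*(z,\psi(z))$, where $\psi$ is a 2-Lipschitz extension of $z_i\mapsto h\zeta_i$.

The two values of $D_{ij}$ differ by $c_*^2h^2\|\zeta_i-\zeta_j\|^2$, whose mean is at least $c_*^2h^2$. The risk is therefore at least $cn^{-2/m}$.

**The term $\rho_{\rm s}$.** We may assume $\rho_{\rm s}>n^{-2/m}$. Take $N=\lceil n\rho_{\rm s}^{m/2}\rceil$ and $J=\lfloor n/(2N)\rfloor$, with anchors as before and the hubs of Lemma A.1. In star $j$, let $x_i=c_j+s_i(0,\xi_j)$, with independent fair bits $s_i$ and independent

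$$\xi_j\sim\mathcal N(0,\theta E^2I_{d'}),\qquad \theta=c_1/\sqrt{d'N}.$$

Use $\mathcal N(0,E^2I)$ noise, and put $a^2=\theta E^2d'\asymp c_1\rho_{\rm s}$. With high probability, every $\|\xi_j\|$ lies in $[a/2,2a]$. For small $c_1$ and $\kappa\ge C$, Lemma A.1 then applies with $K=2$.

Given the bits, each of the last $d'$ columns of a star is Gaussian with covariance $E^2(I+\theta ss^T)$. For $\Sigma_0,\Sigma_1\succeq I$, the symmetrized Kullback–Leibler divergence between the corresponding centered Gaussians is

$$\tfrac12\operatorname{Tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2.$$

Changing one bit thus gives total divergence at most $d'N\theta^2=c_1^2$. By Pinsker's inequality, every test for $s_i$ errs with probability at least $1/4$.

On the other hand, by (5), thresholding $\hat f_i$ at $a^2/8$ has mean error probability at most $64\,\mathrm{risk}/a^2+o(1)$. Hence the risk is at least $c\rho_{\rm s}$. ∎

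## Appendix E. Proofs of Theorems 3.1 and 3.5

**Proof of Theorem 3.1.** Suppose that a polynomial-time estimator improves on $R_{\rm c}$ by a power of $n$. By Theorem 3.3, $E+n^{-2/m}=o(\rho_{\rm c})$, and in particular $\tau>n^{-2/m}$. Write $\rho=\rho_{\rm c}$, and define

$$b_0=\tau/\rho\ge1,\qquad q_0=\min\{\kappa^m,\sqrt n/b_0\}.$$

Since $\rho\ge\rho_{\rm s}$, we have $\sqrt n/b_0\ge(n/\tau^2)^{1/2-2/(m+4)}$. Thus $q_0$ is at least a positive power of $n$. Choose a small rational $\varepsilon>0$ such that $q_0\ge n^{3\varepsilon}$ and the risk is at most $n^{-3\varepsilon}\rho$.

Because $\rho$ is at most the second and third terms in its definition,

$$\frac n{b_0^2q_0}=\max\Big\{\frac{n\rho^2}{\kappa^m\tau^2},\ \frac{\sqrt n\,\rho}\tau\Big\}\le\rho^{-m/2}. \tag{13}$$

Let $b$ be the power of two in $[n^{2\varepsilon}b_0,2n^{2\varepsilon}b_0)$, and set

$$q=\lfloor n^{-\varepsilon}q_0\rfloor,\qquad N=b\Big\lfloor\frac{b_0^2q_0^2}{2b}\Big\rfloor,\qquad J=\Big\lfloor\frac n{2N}\Big\rfloor.$$

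Then $N\le n/2$, $\sqrt N\asymp b_0q_0\ge n^{3\varepsilon}$, and $bq\asymp n^\varepsilon\sqrt N$. So (6) holds with $\varepsilon/2$ in place of $\varepsilon$. By (3), $a^2\asymp n^{-2\varepsilon}\rho/L$.

Form the star forest with the hubs of Lemma A.1. By Lemma A.2, with high probability we may take $K=3qL$, $\bar a=2La$ and $\underline a=a/2$. Equation (13) gives $Jq\le Cn^{-\varepsilon}\rho^{-m/2}$, and we also have $q\le n^{-\varepsilon}\kappa^m$. Consequently,

$$\bar a(JK)^{1/m}=o(1),\qquad (\bar a/\underline a)K^{1/m}=o(\kappa).$$

The forest therefore satisfies Assumption 2 with probability $1-o(1)$. The risk is $o(a^2)$, so Markov's inequality gives $\ell(\hat D)/a^2\to0$ in probability. This contradicts Proposition B.1. ∎

**Proof of Theorem 3.5.** For the upper bound, take $k=\lceil n^{1/2-2\varepsilon}\rceil$ and run Step 2(b) with all subsets of $[n]$. Partitioning the indices by their clean values gives $V(Q^*)=0$ and $P(Q^*)\le\lambda/\sqrt k$. The first part of Lemma C.2 and Lemma C.3 bound the risk by $L^C(E+\tau/\sqrt k)+4n^{-2}=o(1)$.

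For the lower bound, take a star forest with $J=b=1$, its hub at the origin, $N=\lfloor n/2\rfloor$ and $q=\lceil n^{1/2+\varepsilon}\rceil$. Condition (6) holds. Use the noise level $E'$ for which $a^2=1/3$. By (3), $(E')^2\sqrt d\asymp L$, so $E'\le E$.

With high probability, all arms lie in the unit ball, and each is selected by at least $cn^{1/2-\varepsilon}\ge k$ points. The forest then belongs to the stated class. A polynomial-time estimator with vanishing risk would contradict Proposition B.1. ∎
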